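# Two Likelihood Tests Suffice for Privacy-Aware Distributed Detection With Continuous Observations: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a parallel Bayesian detection network with finitely many hypotheses and messages, conditionally independent continuous observations, independently randomizing nodes, and an eavesdropper on some links. Li and Oechtering showed that an intercepted node in an optimal privacy-constrained or privacy-concerned design needs to randomize between at most two deterministic likelihood tests. We give a short, self-contained proof. The required test is read off from the Lagrange condition of a finite-dimensional minimization, without weak compactness, a supporting hyperplane theorem, or a purification theorem. The proof also shows that an optimal design exists and that one of the two tests can be constant. A test may use its observation to resolve ties, and an example shows that the theorem fails without this convention.**

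***Index Terms*—Eavesdropping, likelihood test, parallel distributed detection, randomization.**

## I. INTRODUCTION

A sensor that reports to a fusion center also informs anyone who overhears it. One way to limit this leakage is to build privacy into the rule by which the sensor quantizes its observation. The designer then needs to know whether a small family of rules contains an optimal one.

Without an eavesdropper, deterministic likelihood tests suffice for conditionally independent observations [1], [2]. A binary problem with one intercepted link was studied in [3]. In [4], Li and Oechtering treated arbitrary finite alphabets and any set of intercepted links, with continuous observations. Their main result [4, Theorems 2 and 3] is that an intercepted node needs at most a randomization of two deterministic likelihood tests, whether privacy is a constraint or a term of the objective. Their proof combines person-by-person optimality with a case analysis of the node's operation region, cut by privacy hyperplanes. It rests on the assertion that every boundary point of that region is attained by a deterministic likelihood test, for which they refer to the method of [2].

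The geometry of such regions was studied by Tsitsiklis [5]. The shortest related argument we know is that of Dulek, Ozturk, and Gezici [6]. They observe that a criterion depending only on conditional decision probabilities need not be analyzed at all. One follows a ray from a fixed test through the given point to the boundary, and takes a supporting hyperplane there. This gives two tests if ties have probability zero, and more otherwise. With three or more messages, however, ties can have positive probability even for Gaussian observations, because two messages can have the same coefficients.

To obtain the full theorem along this route, one must show that the region is closed and remove the randomization within ties. Both facts follow from the Dvoretzky–Wald–Wolfowitz extension [7] of Lyapunov's convexity theorem, which then carries the difficulty. The standard short proof of such results, Lindenstrauss's argument [8], uses the Banach–Alaoglu and Krein–Milman theorems.

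We ask whether the test can instead be constructed directly, and we show that it can. We minimize an expected maximum of linear scores over a hyperplane of coefficients. The Lagrange condition, followed by one passage to the limit, replaces the closedness, separation, and purification steps together. Apart from two lemmas of a few lines each, it needs only calculus, the Bolzano–Weierstrass theorem, and dominated convergence.

Several ingredients have precedents. The ray and the indifference to the criterion are from [6]. An expected maximum is the usual dual function for partition problems in semi-discrete transport [9]. Its optimum need not be attained for vector measures [10], so we add a quadratic penalty. Mazzola and Nguyen [11] exclude ties by a generic perturbation in a Baire category proof of Lyapunov's theorem, and our Lemma 1 obtains such a perturbation by counting. Lemma 2 is a form of the classical lexicographic argument, compare [12]. Our contribution is to combine these into a single elementary construction.

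Section II fixes the model. Section III proves Theorems 2 and 3 of [4], together with its accompanying Propositions 1–4. Section IV gives the example on ties, and Section V concludes. We do not treat the algorithms of [4] or its comparison of the two formulations.

## II. THE NETWORK AND THE EAVESDROPPER

A hypothesis $H\in\{0,\dots,m-1\}$ has prior $p_H$. For $i=1,\dots,n$, the decision maker $\mathrm{DM}_i$ observes $Y_i\in\mathcal Y_i$, with densities $f_{Y_i|H}(\cdot|h)$, and sends $U_i\in\{0,\dots,m_i-1\}$, where $m_i\ge2$. The observations are independent given $H$. The fusion center forms a guess $U_F$ of $H$ from all messages. The eavesdropper forms a guess $U_E$ from the messages with indices in $\mathcal I\subseteq\{1,\dots,n\}$.

We use continuity of the observations only in the following form.

**Assumption (C).** For each $i$, some measurable statistic $X_i=X_i(Y_i)\in[0,1]$ has no point masses under any hypothesis.

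This covers the setting of [4]. If $Y_i$ has Lebesgue densities, map one of its coordinates strictly increasingly into $[0,1]$. A likelihood or likelihood ratio without point masses serves equally well.

A *design* consists of transition probabilities $\phi_i(u|y)$ and $\phi_F(u_F|u_1,\dots,u_n)$, and the nodes randomize independently. The joint law of $(H,U_1,\dots,U_n,U_F)$ is therefore

$$
p_H(h)\,\phi_F(u_F|u_1,\dots,u_n)\prod_{i=1}^n p_{U_i|H}(u_i|h). \tag{1}
$$

A *deterministic likelihood test* for $\mathrm{DM}_i$ is a measurable map $T$ such that, for some real coefficients $a^{u,h}$,

$$
T(y)\in\arg\min_u\sum_h a^{u,h}f_{Y_i|H}(y|h)\qquad\text{for all }y. \tag{2}
$$

This is the form in [4, (4)]. The choice among tied minimizers may depend on $y$. To keep the notion from being vacuous, we also require that two of the sums in (2) differ with positive probability under some hypothesis. The *constant test* $T\equiv0$ qualifies, with $a^{0,h}=0$ and $a^{u,h}=1$ for $u\ne0$.

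## III. OPTIMAL PRIVACY-AWARE DESIGNS

### A. Problem Formulations

Let $c_F$ and $c_E$ be the cost functions of the fusion center and the eavesdropper. The fusion risk is $r_F=\mathbb E\,c_F(U_F,H)$. The eavesdropper knows the design and responds optimally, so its risk is

$$
r_E^{\min}=\sum_{(u_i)_{i\in\mathcal I}}\min_{u_E}\sum_h c_E(u_E,h)\,p_H(h)\prod_{i\in\mathcal I}p_{U_i|H}(u_i|h). \tag{3}
$$

The privacy-constrained and privacy-concerned problems of [4] are, respectively,

$$
\min\ r_F\quad\text{subject to}\quad r_E^{\min}\ge\beta, \tag{4}
$$

$$
\min\ \lambda r_F-(1-\lambda)r_E^{\min}, \tag{5}
$$

over all designs. Here $\lambda\in(0,1]$ and $\beta\le\min_{u_E}\sum_h c_E(u_E,h)p_H(h)$. The latter condition is necessary for (4) to be feasible, and constant tests show that it is sufficient.

### B. Construction of the Test

Fix one decision maker, drop its index, and let its messages be $0,\dots,k-1$. Let $\mu$ be the average of the $m$ conditional laws of $Y$, with density $\bar f$, and let $\mathbb E_\mu$ denote expectation under $\mu$. Put $f_h=f_{Y|H}(\cdot|h)/\bar f$, with $f_h=0$ where $\bar f=0$. Then $0\le f_h\le m$.

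Choose a maximal subfamily of the $f_h$ that is linearly independent modulo $\mu$-null sets, and collect it into a vector $f:\mathcal Y\to\mathbb R^d$. The *operating point* of a strategy $\phi$ is

$$
P(\phi)=\big(\mathbb E_\mu[\phi(u|Y)f(Y)]\big)_{u=1}^{k-1}\in(\mathbb R^d)^{k-1}.
$$

It determines $p_{U|H}$, because the omitted $f_h$ are linear combinations of the retained ones and probabilities sum to one. The constant test has operating point $0$.

The first lemma will remove ties, and the second will keep a limit of tests deterministic.

**Lemma 1.** Under (C), there is a measurable $g:\mathcal Y\to[0,1]$ such that $\mu\{g=c\cdot f\}=0$ for every $c\in\mathbb R^d$.

*Proof:* We try $g=1/(s+X)$ with $s\ge1$. If every choice fails, then for each $s$ some set $A_s=\{1/(s+X)=c_s\cdot f\}$ has positive measure.

For distinct $s_0,\dots,s_d$ there is a nontrivial relation $\sum_j\gamma_jc_{s_j}=0$. Hence $\sum_j\gamma_j/(s_j+X)=0$ on $\bigcap_jA_{s_j}$. This rational function of $X$ has a pole, so it has finitely many zeros, and the intersection is null by (C). Thus, for any finite set $F$, almost every point lies in at most $d$ of the sets $A_s$, $s\in F$, and $\sum_{s\in F}\mu(A_s)\le d$. This is impossible, since uncountably many positive numbers have unbounded finite sums. ■

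**Lemma 2.** Every sequence of linear functionals on a finite-dimensional real vector space has a subsequence whose sign ($+$, $-$, or $0$) at each point is eventually constant.

*Proof:* Use induction on the dimension. If infinitely many functionals are zero, take those. This covers dimension zero. Otherwise normalize the nonzero ones and pass to a subsequence converging to some $\ell\ne0$. The signs stabilize outside $\ker\ell$. Apply the induction hypothesis to the restrictions to $\ker\ell$. ■

**Lemma 3.** Assume (C). If $p$ is an operating point, or a limit of operating points, then $p=\theta P(T)$ for some deterministic likelihood test $T$ and some $\theta\in(0,1]$.

*Proof:* If $p=0$, take the constant test. Let $p\ne0$. For $a=(a_1,\dots,a_{k-1})\in(\mathbb R^d)^{k-1}$, put $a_0=0$. An average is at most a maximum, so

$$
\langle a,p\rangle\le\mathbb E_\mu\max_{0\le u<k}a_u\cdot f. \tag{6}
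$$

This holds first for operating points and then for their limits.

*Step 1: Minimization.* Take $g$ from Lemma 1. For $0<\varepsilon\le1$, minimize

$$
J_\varepsilon(a)=\mathbb E_\mu\max_{0\le u<k}\,(a_u\cdot f+\varepsilon ug)+\frac\varepsilon2\|a\|^2
\quad\text{subject to}\quad\langle a,p\rangle=1. \tag{7}
$$

The function $J_\varepsilon$ is continuous and at least $\varepsilon\|a\|^2/2$, so a minimizer $a^\varepsilon$ exists. The constraint and the bound $J_\varepsilon(a^\varepsilon)\le C:=J_1(p/\|p\|^2)$ give

$$
\|a^\varepsilon\|\ge1/\|p\|,\qquad\|\varepsilon a^\varepsilon\|^2\le2C\varepsilon. \tag{8}
$$

Let $T_\varepsilon(y)$ be the smallest $u$ maximizing the score $a^\varepsilon_u\cdot f(y)+\varepsilon ug(y)$. A tie between $u\ne v$ means $g=(a_v^\varepsilon-a_u^\varepsilon)\cdot f/(\varepsilon(u-v))$, which is a null event by Lemma 1. So, almost everywhere, the maximum in (7) has derivative $b_{T_\varepsilon}\cdot f$ at $a^\varepsilon$ in the direction $b$.

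Since $f$ is bounded, so are the difference quotients. By dominated convergence, the derivative of $J_\varepsilon$ in the direction $b$ is $\langle b,P(T_\varepsilon)+\varepsilon a^\varepsilon\rangle$. It vanishes for every $b\perp p$, so

$$
P(T_\varepsilon)+\varepsilon a^\varepsilon=t_\varepsilon p \tag{9}
$$

for some real $t_\varepsilon$. Taking the inner product with $a^\varepsilon$, and using $0\le\varepsilon ug\le\varepsilon k$ and then (6), we get

$$
t_\varepsilon\ge\mathbb E_\mu[a^\varepsilon_{T_\varepsilon}\cdot f]\ge\mathbb E_\mu\big[\max_u a^\varepsilon_u\cdot f\big]-\varepsilon k\ge1-\varepsilon k. \tag{10}
$$

*Step 2: Passage to the limit.* The value $T_\varepsilon(y)$ is determined by the signs of the pairwise score differences, which are linear functionals of $(f(y),g(y))\in\mathbb R^{d+1}$. Apply Lemma 2 to each pair in turn. This gives a sequence $\varepsilon\to0$ along which $T_\varepsilon(y)$ is eventually constant for every $y$. Call the limit $T(y)$. It is measurable, and $P(T_\varepsilon)\to P(T)$ by dominated convergence. By (8)–(10),

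$$
P(T)=tp\qquad\text{for some }t\ge1.
$$

Along a further subsequence, $a^\varepsilon/\|a^\varepsilon\|$ converges to a unit vector $\alpha$. Divide the scores by $\|a^\varepsilon\|$. Since $\varepsilon/\|a^\varepsilon\|\to0$ by (8), the message $T(y)$ maximizes $\alpha_u\cdot f(y)$ for every $y$. Multiplying by $-\bar f(y)$ gives (2). The sums are not all almost surely equal, because $\alpha_0=0$, some $\alpha_u\ne0$, and the entries of $f$ are linearly independent. Thus $T$ is a deterministic likelihood test, and we take $\theta=1/t$. ■

### C. Properties of the Optimal Designs

The point $\theta P(T)$ belongs to the strategy that applies $T$ with probability $\theta$ and the constant test otherwise. Denote this strategy by $(T,\theta)$.

**Proposition 1.** Under (C), problems (4) and (5) have optimal designs.

*Proof:* By Lemma 3, the bounded set of operating points of each node is closed. The fusion strategies form a compact polytope. By (1) and (3), both risks are continuous on the product of these compact sets. The feasible set of (4) is a nonempty closed subset of the product. ■

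**Proposition 2** (cf. [4, Propositions 1–4]). An optimal design for (4) or (5) remains optimal when the fusion strategy is replaced by a deterministic rule

$$
U_F\in\arg\min_{u_F}\sum_h c_F(u_F,h)\,p_H(h)\,p_{U_1,\dots,U_n|H}(U_1,\dots,U_n|h). \tag{11}
$$

It also remains optimal when the strategy of any $\mathrm{DM}_i$ with $i\notin\mathcal I$ is replaced by a suitable deterministic likelihood test.

*Proof:* Neither change affects (3). Rule (11) minimizes $r_F$ for each message vector. For $\mathrm{DM}_i$, with the other strategies fixed, (1) gives

$$
r_F=\int\sum_u\phi_i(u|y)\sum_h a^{u,h}f_{Y_i|H}(y|h)\,dy,
$$

where the coefficients do not depend on $\phi_i$. Pointwise minimization gives (2). If the inner sums all agree almost surely under every hypothesis, every strategy has the same risk, and we use the constant test. ■

We can now prove the main theorem for both formulations at once.

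**Theorem 1** (cf. [4, Theorems 2 and 3]). In the model of Section II, under (C), take any optimal design for (4) or (5) and any $i\in\mathcal I$. Without changing $r_F$ or $r_E^{\min}$, the strategy of $\mathrm{DM}_i$ can be replaced by a deterministic likelihood test of the form (2), or by a randomization of two such tests, one of which is constant.

*Proof:* Lemma 3 gives a strategy $(T,\theta)$ with the same operating point as $\phi_i$, and hence the same $p_{U_i|H}$. By (1) and (3), both risks are unchanged. ■

*Remark 1:* Apply Theorem 1 to each intercepted node, then Proposition 2 to the other nodes, and finally to the fusion center. This gives one optimal design in which all the stated forms hold simultaneously.

*Remark 2:* The replacement in Theorem 1 preserves the whole law (1). As in [6], it therefore applies to any objective and constraints that depend only on this law.

## IV. AN EXAMPLE ON TIES

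The form [4, (4)] does not specify how ties are resolved. We show that the theorem becomes false if ties must have probability zero or must follow a fixed priority order. This happens even when every nontrivial linear combination of the likelihoods is almost surely nonzero.

Let $n=1$, $\mathcal I=\{1\}$, and $m=m_1=3$, with a uniform prior. The observation $y=(y_0,y_1,y_2)$ lies in the probability simplex. Under hypothesis $h$ it has density $3y_h$ with respect to the uniform law. Then $Y$ is uniform and the posterior of $H$ is $Y$. With rows indexed by decisions, let

$$
c_F=\begin{pmatrix}0&2&2\\1&0&2\\1&2&0\end{pmatrix},\qquad
c_E=\begin{pmatrix}1&1&1\\1&0&2\\1&2&0\end{pmatrix}.
$$

Put $z=y_0-y_1-y_2$ and $w=y_1-y_2$. Consider (4) with $\beta=1-\eta$, where $\eta=\mathbb E[|w|\mathbf 1\{z<0\}]$.

For any design, let $W=\mathbb E[w\mathbf 1\{U_F=1\}]-\mathbb E[w\mathbf 1\{U_F=2\}]$. The eavesdropper attains risk $1-W$ by copying the fusion rule, so feasibility implies $W\le\eta$. Hence

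$$
r_F=1-\mathbb E[z\mathbf 1\{U_F=0\}]-W\ge1-\mathbb E\max(z,0)-\eta. \tag{12}
$$

Define $\tau=0$ on $\{z>0\}$, $\tau=1$ on $\{z\le0,\ w>0\}$, and $\tau=2$ elsewhere. The design $U_F=U_1=\tau(Y)$ attains equality in (12). It is feasible because, by the symmetry between $y_1$ and $y_2$,

$$
r_E^{\min}=1-\sum_u\big|\mathbb E[w\mathbf 1\{\tau=u\}]\big|=1-\eta.
$$

Every optimal design therefore attains equality in (12), which forces $U_F=\tau(Y)$ almost surely. Since $U_F$ and $Y$ are independent given $U_1$, the value $\tau(Y)$ is almost surely a function of $U_1$. It takes all three values with positive probability, so this function is a permutation. After relabeling, every test used with positive probability thus equals $\tau$ almost everywhere.

Let $S_0,S_1,S_2$ be the sums in (2) for such a test. They are linear in $y$. By continuity, $S_u=S_v$ on the common boundary of the cells $\{\tau=u\}$ and $\{\tau=v\}$. Both $S_1-S_0$ and $S_2-S_0$ vanish on a segment of the line $z=0$, so $S_1-S_2$ is a multiple of $z$. It also vanishes at $(\frac13,\frac13,\frac13)$, where $z\ne0$. Hence $S_1\equiv S_2$.

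Messages $1$ and $2$ are therefore tied throughout $\{z<0\}$, and each is sent with positive probability. No fixed priority order produces this behavior.

## V. CONCLUSION

For conditionally independent continuous observations, the message law of any local strategy can be reproduced by one likelihood test whose output is sometimes replaced by a fixed message. The test comes from the minimization (7), and the probability of using it is the reciprocal of the limiting Lagrange multiplier. The two-test theorem of Li and Oechtering and the existence of optimal designs follow for both privacy formulations, with no analysis of the privacy hyperplanes.
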